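# The Exact Price of Nonnegative Coefficients in hyper-RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies kernel learning in a hyper-reproducing kernel Hilbert space (hyper-RKHS) with nonnegative expansion coefficients, the standard device for making the learned kernel positive definite. We ask whether any hyper-kernel makes this method consistent for all positive definite targets, and how fast the best one learns. Qualitatively, the method is inconsistent for every hyper-kernel without zeros on its diagonal, including the Gaussian, the Wishart and all universal hyper-kernels. Nevertheless, we construct a continuous hyper-kernel for which it is consistent for every continuous positive definite target. Quantitatively, for ideal kernels generated by the unit ball of an arbitrary Mercer kernel of infinite rank, we determine the logarithm of the optimal sample size to first order. If the Mercer eigenvalues are asymptotic to $cj^{-\alpha}$, the best worst-case error from $m$ points, over all hyper-kernels, is an explicit constant times $(\log m)^{-\alpha-1/2}$. No eigenvalue decay gives a polynomial rate, whereas signed coefficients always allow one.

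**Keywords:** hyper-RKHS, kernel learning, approximation theory, nonnegative least squares, sharp constants

## 1. Introduction

A kernel method searches the reproducing kernel Hilbert space (RKHS) of a positive definite (PD) kernel, so its success depends on that kernel. Ong et al. (2005) proposed to learn the kernel in a hyper-RKHS, a space of bivariate functions reproduced by a hyper-kernel $\underline k$. From inputs $x_1,\dots,x_m$ one obtains

$$k=\sum_{i,j=1}^m\beta_{ij}\,\underline k\big((x_i,x_j),\cdot\big).\tag{1}$$

What distinguishes a hyper-kernel from other kernels on pairs is that each section $\underline k((x,x'),\cdot)$ is itself PD. Hence the constraints $\beta_{ij}\ge0$ make (1) PD. Ong et al. accepted these constraints as a tractable sufficient condition, and they were used again by Tsang and Kwok (2006) and, for out-of-sample extensions, by Pan et al. (2017).

Liu et al. (2021) removed the constraints in order to include indefinite kernels, and derived polynomial learning rates for the resulting regression models. They observed that the constrained model cannot fit an indefinite target, but expressly declined to claim that their learned kernels are better than those of Pan et al. This leaves the case for which the constraints were designed:

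> *Is there a hyper-kernel whose nonnegative expansions learn every PD kernel, and how fast can the best one learn?*

The question is not only about dictionaries of kernels. The sections of a hyper-kernel cannot be prescribed freely, because together they must form a symmetric PD kernel on pairs. Our contributions are as follows.

Qualitatively, Section 3 shows that the usual hyper-kernels fail, and that a successful one must force all of its hyper-RKHS to vanish at a common pair of points. It also shows that successful hyper-kernels exist.

Quantitatively, Section 3 gives matching upper and lower bounds in terms of an explicit function of the Mercer eigenvalues. The lower bound holds for every hyper-kernel, loss and regularizer. The upper bound is attained by regularized nonnegative least squares.

Technically, Section 4 establishes two facts of independent interest. The first is the exponential order of the number of PD kernels whose nonnegative combinations approximate the target class. The second is that one hyper-kernel, sampled at $m$ random points, can emulate the first $m^{2-\delta}$ terms of any sequence of PD kernels.

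Related work is discussed in Section 5, and Section 6 concludes.

## 2. Learning in hyper-RKHS with Nonnegative Coefficients

Let $X$ be a compact metric space and $\underline X=X\times X$. A kernel is called PD if it is symmetric and its Gram matrices are positive semi-definite.

**Definition 1** (hyper-kernel; Ong et al., 2005). A *hyper-kernel* is a continuous PD kernel $\underline k$ on $\underline X$ such that each section $\underline k_{\underline x}=\underline k(\underline x,\cdot)$, $\underline x\in\underline X$, is a PD kernel on $X$. Its RKHS is the hyper-RKHS $\underline{\mathcal H}$.

Let $\mathcal C_m$ be the cone of expansions (1) with all $\beta_{ij}\ge0$. Let $\mathcal C_\infty\supseteq\mathcal C_m$ be the convex cone generated by all sections. Given responses $y_{ij}$, the constrained regression model is

$$k^+_{\mathbf z,\lambda}=\operatorname*{argmin}_{k\in\mathcal C_m}\Big\{\mathcal E_{\mathbf z}(k)+\lambda\|k\|^2_{\underline{\mathcal H}}\Big\},\qquad \mathcal E_{\mathbf z}(k)=\frac1{m^2}\sum_{i,j=1}^m\big(k(x_i,x_j)-y_{ij}\big)^2 .$$

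Minimizing over all of $\underline{\mathcal H}$ gives the kernel ridge regression estimator $k_{\mathbf z,\lambda}$ of Liu et al. (2021).

## 3. Generalization Properties under the Sign Constraint

### 3.1 Problem Settings and Notations

The inputs are drawn independently from an atomless probability measure $\rho_X$ with full support. We assume that:

- $|y_{ij}|\le1$ for all $i,j$;
- every triple $(x_i,x_j,y_{ij})$ with $i\ne j$ has the same law $\rho$;
- the subarrays $\{(x_i,x_j,y_{ij})\}_{i,j\in J}$ are independent for disjoint index sets $J$.

The target is $k_\rho(x,x')=\mathbb E[y\mid x,x']$. This setting covers out-of-sample extension, where $y_{ij}$ is an exact or noisy value of $k_\rho$. It also covers the *ideal kernel* $y_{ij}=\tilde y_i\tilde y_j$ built from binary labels. In that case $k_\rho=f\otimes f$, where $f(x)=\mathbb E[\tilde y\mid x]$ and $(f\otimes g)(x,x')=f(x)g(x')$.

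Unmarked norms, inner products and distances are those of $L^2(\rho_X)$ or $L^2(\rho_X\otimes\rho_X)$. We identify a kernel with its integral operator. The risk $\mathcal E(k)=\int(k-y)^2\,d\rho$ satisfies $\mathcal E(k)-\mathcal E(k_\rho)=\|k-k_\rho\|^2$.

### 3.2 Definitions and Assumptions

Smoothness is measured by a continuous PD kernel $k_0$ of infinite rank with $k_0(x,x)\le1$. Its Mercer expansion is $k_0=\sum_j\mu_j\,e_j\otimes e_j$, with $\mu_1\ge\mu_2\ge\dots>0$ and $\sum_j\mu_j\le1$. The functions $\sqrt{\mu_j}\,e_j$ form an orthonormal basis of its RKHS $\mathcal H_0$.

**Definition 2** (target class). The class of mixtures of ideal kernels is

$$\mathcal K=\Big\{\sum_{i\ge1} p_i\,f_i\otimes f_i:\ p_i\ge0,\ \sum_ip_i\le1,\ \|f_i\|_{\mathcal H_0}\le1\Big\}.$$

**Definition 3** (rate function). For $t>0$, let $q_j=q_j(t)\in(0,1)$ solve

$$\mu_j(1-q_j^2)=t\,q_j.\tag{2}$$

Define $V$, $I$ and the function $\omega$ on $(0,\infty)$ by

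$$V(t)=\sum_jq_j^2,\qquad I(t)=-\frac12\sum_j\log(1-q_j^2),\qquad \omega\big(I(t)\big)=\frac{t}{\sqrt{V(t)}}.$$

The next lemma, proved in Appendix A.1, shows that $\omega$ is well defined.

**Lemma 1.**

(a) $I$ is a decreasing bijection of $(0,\infty)$, and $V\le\min\{1/t,\,2I\}$. As $t\to0$, we have $V\to\infty$ and $\log(1/t)=o(I)$.

(b) The function $\sqrt u\,\omega(u)$ is nonincreasing, and $\omega(u)=e^{-o(u)}$ as $u\to\infty$.

(c) Suppose that $\mu_j\sim cj^{-\alpha}$ with $\alpha>1$. Let $b_\alpha=\mathrm B(1-\frac1{2\alpha},\frac1\alpha)$, where $\mathrm B$ is the beta function. Then

$$\omega(u)\sim\frac c2\sqrt{2\alpha+1}\,\Big(\frac{b_\alpha}2\Big)^{\alpha}u^{-\alpha-1/2}.$$

### 3.3 Main Results

**Theorem 1** (inconsistency). Suppose that $\underline k(\underline x,\underline x)>0$ for all $\underline x\in\underline X$. Then every orthonormal sequence $(f_n)$ in $L^2(\rho_X)$ satisfies

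$$\operatorname{dist}(f_n\otimes f_n,\mathcal C_\infty)\to1 .$$

In particular, for all large $n$, the ideal kernel $\mu_ne_n\otimes e_n\in\mathcal K$ is at distance at least $\mu_n/2$ from $\mathcal C_m$, for every sample of every size.

**Remark:** The hypothesis holds for the Gaussian and Wishart hyper-kernels of Kondor and Jebara (2007). If it fails at $\underline x$, then all of $\underline{\mathcal H}$ vanishes at $\underline x$. So it holds for every universal hyper-kernel, and no hyper-kernel at all makes $\mathcal C_\infty$ *uniformly* dense in the continuous PD kernels.

**Theorem 2** (lower bound). Let $\delta>0$. For each $m$ choose any hyper-kernel, possibly depending measurably on $x_1,\dots,x_m$. Then there are deterministic functions $f_m$ with $\|f_m\|_{\mathcal H_0}\le1$ such that, with probability tending to one,

$$\operatorname{dist}(f_m\otimes f_m,\mathcal C_m)\ \ge\ \omega\big((2+\delta)\log m\big).$$

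**Theorem 3** (upper bound). Let $0<\delta<1$. There is a hyper-kernel, depending only on $\rho_X$, $k_0$ and $\delta$, with the following properties whenever $0<\lambda\le m^{-4}$.

(a) If $k_\rho$ is continuous and PD, then $\|k^+_{\mathbf z,\lambda}-k_\rho\|\to0$ in probability.

(b) There is $m_0$ such that, for all $m\ge m_0$ and all $k_\rho\in\mathcal K$, with confidence $1-3/m$,

$$\|k^+_{\mathbf z,\lambda}-k_\rho\|\ \le\ \omega\big((2-\delta)\log m\big).$$

**Remark:** Theorems 2 and 3 say that the sample size needed for accuracy $t/\sqrt{V(t)}$, optimized over hyper-kernels, has logarithm $I(t)/2$ to first order. If $\mu_j\sim cj^{-\alpha}$, the optimal worst-case error is

$$c\,\sqrt{\frac{2\alpha+1}8}\,\Big(\frac{b_\alpha}4\Big)^{\alpha}(\log m)^{-\alpha-1/2},$$

in the sense that every larger constant is attained and no smaller one is. By Lemma 1(b), the worst-case error decays more slowly than every power of $m$ for every $k_0$, even a Gaussian kernel.

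For comparison we record a standard estimate, proved in Appendix A.2. Its exponent is not optimized.

**Proposition 1.** There is a hyper-kernel such that, for $\lambda=m^{-1/3}$ and all $k_\rho\in\mathcal K$, we have $\|k_{\mathbf z,\lambda}-k_\rho\|^2\le3m^{-1/3}$ with confidence $1-O(m^{-1/3})$. The same holds if the minimization is restricted to the PD elements of $\underline{\mathcal H}$.

Thus the slow rate comes from the signs of the coefficients, and not from requiring a PD output.

## 4. Framework of Proofs

We first replace the sections by an arbitrary dictionary of PD kernels and solve the resulting approximation problem. We then build a hyper-kernel from a dictionary and control the sample error.

### 4.1 Approximation by a Finite Dictionary

For the lower bound we draw a random ideal kernel, together with a hyperplane that separates it from any fixed PD kernel except with probability about $e^{-I}$. The proof is in Appendix A.3.

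**Proposition 2.** Let $\delta>0$. There are random functions $f_N\in\mathcal H_0$ and numbers $\pi_N\to1$ with the following property. For any continuous PD kernels $G_1,\dots,G_N$, with probability at least $\pi_N$,

$$\|f_N\|_{\mathcal H_0}\le1\quad\text{and}\quad\inf_{\beta\ge0}\Big\|f_N\otimes f_N-\sum_i\beta_iG_i\Big\|\ge\omega\big((1+\delta)\log N\big).$$

For the upper bound we reweight truncated sample paths of the Gaussian process with covariance $k_0$. The proof is in Appendix A.4.

**Proposition 3.** Let $0<\delta<1$. For all large $N$ there are continuous PD kernels $G_1,\dots,G_N$ with $\|G_i\|_\infty\le1$ such that every $k\in\mathcal K$ admits coefficients $\beta_i\ge0$ with

$$\Big\|k-\sum_i\beta_iG_i\Big\|\le\omega\big((1-\delta)\log N\big),\qquad\sum_i\beta_i\le N^{o(1)}.$$

The $o(1)$ term does not depend on $k$.

### 4.2 From Dictionaries to Hyper-kernels

We store each dictionary element at a pair of small subsets of $X$, so that $m$ points reach almost $m^2$ elements. A compensating term keeps all sections PD and vanishes at the storage locations. The proof is in Appendix A.5.

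**Proposition 4.** Let $G_1,G_2,\dots$ be continuous PD kernels with $\|G_i\|_\infty\le1$, and let $0<\delta<1$. There are a hyper-kernel and constants $c,C,m_0>0$, independent of the law of the responses, with the following property. For $m\ge m_0$ and $0<\lambda\le m^{-4}$, with confidence $1-3/m$,

$$\|k^+_{\mathbf z,\lambda}-k_\rho\|\le\inf_{\beta\ge0}\Big\{\Big\|\sum_{i\le m^{2-\delta}}\beta_iG_i-k_\rho\Big\|+Cm^{-c}\Big(1+\sum_i\beta_i\Big)\Big\}.$$

### 4.3 Derivation of the Main Results

**Proof of Theorem 1.** Each section is a nonzero continuous PD kernel. Its trace $\int\underline k_{\underline x}(y,y)\,d\rho_X(y)$ is therefore positive, and it is continuous in $\underline x$. Hence the sections, normalized to trace one, form a compact subset of $C(\underline X)$. Their closed convex hull $S$ is compact, and its elements have trace one, so $\min_{k\in S}\|k\|>0$.

The kernels $f_n\otimes f_n$ are orthonormal, so compactness gives

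$$a_n:=\sup_{k\in S}\frac{|\langle k,f_n\otimes f_n\rangle|}{\|k\|}\to0.$$

Every element of $\mathcal C_\infty$ is a multiple of an element of $S$. Thus $1-a_n^2\le\operatorname{dist}(f_n\otimes f_n,\mathcal C_\infty)^2\le1$. ∎

**Proof of Theorem 2.** Condition on the inputs and apply Proposition 2 to the $N=m^2$ sections, with $\delta/2$ in place of $\delta$ and $f_N$ independent of the inputs. By Fubini's theorem, some realization of $f_N$ in the unit ball satisfies the bound with probability at least $\pi_N$ over the inputs. ∎

**Proof of Theorem 3.** Apply Proposition 3 with $\delta/4$ and $N=2^r$, for all large $r$. List these dictionaries, in order, in the odd positions of a sequence $(G_i)$. In the even positions put a uniformly dense sequence of the continuous PD kernels bounded by one. Apply Proposition 4 to this sequence, with $\delta/4$.

Part (a) follows by taking a single coefficient equal to one.

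For (b), the first $m^{2-\delta/4}$ terms contain a complete dictionary of size $N\ge m^{2-\delta/4}/8$. For large $m$ we have $(1-\delta/4)\log N\ge(2-3\delta/4)\log m$. So the error is at most

$$\omega\big((2-3\delta/4)\log m\big)+m^{-c+o(1)}\le\Big(\sqrt{\tfrac{2-\delta}{2-3\delta/4}}+o(1)\Big)\,\omega\big((2-\delta)\log m\big),$$

where we used both parts of Lemma 1(b). ∎

## 5. Discussion

The closest learning theory is that of Liu et al. (2021), which concerns unconstrained coefficients. We know of no earlier consistency theorem or rate for the constrained model. Marteau-Ferey et al. (2020) observe a scalar analogue of Theorem 1: nonnegative combinations of Gaussians of a fixed width do not approximate all nonnegative functions. They, and Colbert and Peet (2020) for kernel learning, use positive semi-definite coefficient matrices instead. Theorems 2 and 3 measure how much can be achieved without that step.

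In finite dimensions, Aubrun and Szarek (2017) proved that approximating the $n\times n$ density matrices within a constant factor takes $\exp(\Theta(n))$ vertices, using random rank-one matrices for the upper bound. Fawzi (2021) and Song and Parrilo (2021) bound the size of extended formulations. Propositions 2 and 3 treat an infinite-dimensional problem with an arbitrary spectrum and identify the constant in the exponent. They apply equally to nonnegative multiple kernel learning and to the reweighting of random features (Sinha and Duchi, 2016).

The function $\omega$ differs from the known sharp entropy and quantization asymptotics (Luschgy and Pagès, 2004; Allard, 2025). When $\mu_j\sim cj^{-\alpha}$, rounding $f$ to an optimal $N$-point net guarantees only the order $(\log N)^{-\alpha/2}$, against $(\log N)^{-\alpha-1/2}$ here.

Several tools are borrowed. A Gaussian prior concentrated in an ellipsoid goes back to Pinsker (1980). Truncated importance weights follow Chatterjee and Diaconis (2018). Unbiased rounding underlies dual quantization (Pagès and Wilbertz, 2012). The self-regularizing effect of nonnegative least squares appears in Meinshausen (2013) and Slawski and Hein (2013).

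Our results have three limitations. The hard target in Theorem 2 depends on $m$, as is usual in worst-case bounds. The hyper-kernel in Theorem 3 depends on $\rho_X$ and is not proposed for practical use. Finally, we measure the error of the learned kernel, and not that of a classifier trained with it.

## 6. Conclusion

Nonnegative expansions in hyper-RKHS can learn every continuous PD kernel, but only with a hyper-kernel that vanishes somewhere on its diagonal. The best worst-case rate is described by $\omega(2\log m)$ and is never polynomial. Removing the sign constraint therefore helps even when the target is known to be PD.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

(a) By (2), each $q_j$ decreases continuously from $1$ to $0$, and $q_j\le\mu_j/t$. Hence $V\le1/t$, and $I$ is finite, continuous and decreasing from $\infty$ to $0$. The inequality $q^2\le-\log(1-q^2)$ gives $V\le2I$.

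As $t\to0$, each $q_j$ tends to $1$, and each term of $I$ equals $-\frac12\log(tq_j/\mu_j)\sim\frac12\log(1/t)$. There are infinitely many terms, which gives both limits.

(b) Differentiating (2) gives $-tq_j'=q_j(1-q_j^2)/(1+q_j^2)$. So $\phi_j=-\frac12\log(1-q_j^2)$ satisfies

$$-t\phi_j'=\frac{q_j^2}{1+q_j^2}\le2\phi_j .$$

Thus $t^2I$ is nondecreasing in $t$, and so is $I\,\omega(I)^2=t^2I/V$. Also $\omega(I)\ge t^{3/2}=e^{-o(I)}$.

(c) Let $n(s)=\#\{j:\mu_j>s\}$. Then $n(s)\le Cs^{-1/\alpha}$ for all $s$, and $n(s)\sim(c/s)^{1/\alpha}$ as $s\to0$. Since $q_j^2>r$ exactly when $\mu_j>t\sqrt r/(1-r)$,

$$V=\int_0^1n\Big(\frac{t\sqrt r}{1-r}\Big)dr,\qquad I=\frac12\int_0^1n\Big(\frac{t\sqrt r}{1-r}\Big)\frac{dr}{1-r}.$$

Dominated convergence gives $I\sim\frac12b_\alpha(c/t)^{1/\alpha}$ and $V\sim4I/(2\alpha+1)$. Substituting these into $t/\sqrt V$ proves the claim. ∎

### A.2 Proof of Proposition 1

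Let $\varphi(x)=k_0(x,\cdot)$, and consider the operator $S_{(x,x')}=\frac12[\varphi(x)\otimes\varphi(x')+\varphi(x')\otimes\varphi(x)]$ on $\mathcal H_0$. We add a rank-one term to the usual symmetrized Kronecker kernel:

$$\underline k(\underline x,\underline x')=\langle S_{\underline x},S_{\underline x'}\rangle_{\rm HS}+\big(k_0(\underline x)+2\big)\big(k_0(\underline x')+2\big).$$

Put $c=k_0(\underline x)+2$, so that $c\ge1\ge\|S_{\underline x}\|_{\rm op}$. The section at $\underline x$ is $\langle\varphi(\cdot),(S_{\underline x}+c\,\mathrm{Id})\varphi(\cdot)\rangle_{\mathcal H_0}+2c$, which is PD. So $\underline k$ is a hyper-kernel. Every $k\in\mathcal K$ has the form $\underline x\mapsto\langle T,S_{\underline x}\rangle_{\rm HS}$ with $\|T\|_{\rm HS}\le1$. Hence $\|k\|_{\underline{\mathcal H}}\le1$.

Consider the sample averages of the vectors $y\,\underline k_{\underline x}\in\underline{\mathcal H}$ and of the Hilbert–Schmidt operators $\underline k_{\underline x}\otimes\underline k_{\underline x}$ on $\underline{\mathcal H}$. The terms are bounded, and terms with disjoint index pairs are independent. So both averages deviate from their $\rho$-means by $O(1/m)$ in mean square. With confidence $1-O(m^{-1/3})$, both deviations are at most $\lambda/2$.

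On this event, for a number $c_{\mathbf z}$ independent of $k$,

$$|\mathcal E_{\mathbf z}(k)-\mathcal E(k)-c_{\mathbf z}|\le\tfrac\lambda2\|k\|_{\underline{\mathcal H}}^2+\lambda\|k\|_{\underline{\mathcal H}}\le\lambda\|k\|^2_{\underline{\mathcal H}}+\tfrac\lambda2\qquad(k\in\underline{\mathcal H}).$$

Comparing either minimizer with the feasible point $k_\rho$ bounds its excess risk by $2\lambda\|k_\rho\|_{\underline{\mathcal H}}^2+\lambda\le3\lambda$. ∎

### A.3 Proof of Proposition 2

Choose $t$ with $I=I(t)=(1+\delta/2)\log N$. Fix $\theta>0$ with $1-3\theta\ge\sqrt{(1+\delta/2)/(1+\delta)}$, and put $\nu=(1-2\theta)/V$ and $a=\sqrt{\theta\mu_1}$.

*The target.* With independent standard normal variables $\xi_j$, let

$$h=\sum_{j\ge2}\sqrt{\nu\mu_j}\,\xi_je_j,\qquad Q=\sum_{j\ge2}q_j\,e_j\otimes e_j,\qquad f=ae_1+Qh .$$

Then $\|f\|^2_{\mathcal H_0}=\theta+W$, where $W=\nu\sum_{j\ge2}q_j^2\xi_j^2$. The mean of $W$ tends to $1-2\theta$, and its variance is at most $2/V\to0$. Also $\mathbb E\|h\|^2\le\nu\to0$.

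*The hyperplane.* Define

$$Z=-a^{-2}\langle h,Qh\rangle\,e_1\otimes e_1+a^{-1}(e_1\otimes h+h\otimes e_1)-Q .$$

By (2) and orthogonality,

$$\langle Z,f\otimes f\rangle=\langle h,(Q-Q^3)h\rangle=tW,\qquad\|Z\|^2\le V+2a^{-2}\|h\|^2+a^{-4}\|h\|^4 .$$

Therefore, with probability tending to one,

$$\|f\|_{\mathcal H_0}\le1,\qquad\frac{\langle Z,f\otimes f\rangle}{\|Z\|}\ge(1-3\theta)\frac t{\sqrt V}\ge\omega\big((1+\delta)\log N\big).\tag{3}$$

The last step uses Lemma 1(b).

*Separation.* We claim that every fixed continuous PD kernel $G$ satisfies

$$\mathbb P\{\langle Z,G\rangle>0\}\le(1-q_1^2)^{-1/2}e^{-I}.\tag{4}$$

If a positive semi-definite operator $G'$ has $G'e_1=0$, then $\langle Z,G'\rangle=-\langle Q,G'\rangle\le0$. This settles the case $g:=\langle e_1,Ge_1\rangle=0$.

If $g>0$, we apply the same observation to the Schur complement $G'=G-g^{-1}Ge_1\otimes Ge_1$. With $v=(a/g)Ge_1$ this gives $\langle Z,G\rangle\le(g/a^2)\langle Z,v\otimes v\rangle$. Write $v_j=\langle v,e_j\rangle$. Since $v_1=a$,

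$$\langle Z,v\otimes v\rangle=\sum_{j\ge2}T_j,\qquad T_j=-\nu\mu_jq_j\xi_j^2+2\sqrt{\nu\mu_j}\,v_j\xi_j-q_jv_j^2 .$$

For a standard normal $\xi$ and $\sigma\ge0$,

$$\mathbb E\,e^{b\xi-\sigma\xi^2/2}=(1+\sigma)^{-1/2}\exp\frac{b^2}{2(1+\sigma)}.\tag{5}$$

Take $\sigma=\mu_jq_j/t$ and $b=\sqrt{\nu\mu_j}\,v_j/(\nu t)$. By (2), $1+\sigma=(1-q_j^2)^{-1}$ and $b^2/(2(1+\sigma))=q_jv_j^2/(2\nu t)$. The dependence on $v_j$ therefore cancels:

$$\mathbb E\exp\frac{T_j}{2\nu t}=\sqrt{1-q_j^2}.$$

Independence, Fatou's lemma and Markov's inequality give (4).

Since $1-q_1^2=tq_1/\mu_1$, Lemma 1(a) shows that the right side of (4) is $e^{-(1-o(1))I}=o(1/N)$. So, with probability tending to one uniformly over dictionaries, $\langle Z,G_i\rangle\le0$ for all $i\le N$. The Cauchy–Schwarz inequality and (3) finish the proof. ∎

### A.4 Proof of Proposition 3

Choose $t$ with $I=(1-\delta/2)\log N$, and put $\theta=\delta/6$ and $n=\lceil t^{-4}\rceil$. By Lemma 1(a), every fixed power of $1/t$ is $e^{o(I)}$. For $\xi\in\mathbb R^n$ and $S\in\mathbb R^{n\times n}$ let

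$$g_\xi=\sum_{j\le n}\sqrt{\mu_j}\,\xi_je_j,\qquad\Phi(S)=\sum_{i,j\le n}S_{ij}\sqrt{\mu_i\mu_j}\,e_i\otimes e_j .$$

Then $\|g_\xi\|_\infty\le|\xi|$, $\Phi(\xi\xi^\top)=g_\xi\otimes g_\xi$ and $\|\Phi(S)\|\le\|S\|_{\rm F}$.

*A Gaussian mixture.* Fix $w\in\mathbb R^n$ with $|w|\le1$, and put $b=\sqrt V\,w$. Let $P_w$ be the law of the vector with coordinates $\xi_j=b_j+\sqrt{1-q_j^2}\,\zeta_j$, where $\zeta$ is standard normal. The matrix

$$S_w=V^{-1}\mathbb E_w[\xi\xi^\top]=ww^\top+V^{-1}\operatorname{diag}(1-q_j^2)$$

satisfies, by (2),

$$\|\Phi(S_w)-g_w\otimes g_w\|\le t/\sqrt V.\tag{6}$$

*The likelihood ratio.* Let $L$ be the density of $P_w$ with respect to the standard normal law. Under $P_w$,

$$\log L=\frac{|b|^2}2-\frac12\sum_{j\le n}\big[q_j^2+\log(1-q_j^2)\big]+\sum_{j\le n}\Big[b_j\sqrt{1-q_j^2}\,\zeta_j-\frac{q_j^2}2(\zeta_j^2-1)\Big].$$

The deterministic part is at most $I$, because $|b|^2\le V$ and extending the first sum to all $j$ only increases that part. By (5), the moment generating function of the last sum at $s>0$ is at most

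$$\exp\Big(\frac{s^2|b|^2}2+\frac{s^2}4\sum_jq_j^4\Big)\le e^{3s^2V/4}.$$

Chernoff's bound and $V\le2I$ give $P_w\{L>e^{(1+\theta)I}\}\le e^{-\theta^2I/6}$.

*Sampling.* Draw a batch of $N_0=\lceil e^{(1+2\theta)I}\rceil$ independent standard normal vectors $\xi^{(i)}$. Set

$$\widehat S_w=\frac1{N_0V}\sum_i\bar L(\xi^{(i)})\,\xi^{(i)}\xi^{(i)\top},\qquad\bar L=L\,\mathbf 1\{L\le e^{(1+\theta)I}\}.$$

We have $\mathbb E_w|\xi|^4\le3(n+V)^2$. Bound the bias by Cauchy–Schwarz, and the variance using $\bar L^2\le e^{(1+\theta)I}L$. For large $N$, uniformly in $w$, this gives

$$\mathbb E\|\widehat S_w-S_w\|_{\rm F}\le\frac{\sqrt3\,(n+V)}V\Big(e^{-\theta^2I/12}+e^{-\theta I/2}\Big)\le\frac{t^2}2 .$$

Say that the batch *serves* $w$ if $\|\widehat S_w-S_w\|_{\rm F}\le t^2$. This has probability at least $1/2$.

Take a $t^2$-net of the unit ball of $\mathbb R^n$ with at most $(3/t^2)^n$ points, and draw $R=\lfloor n\log_2(3/t^2)\rfloor+1$ independent batches. By a union bound, in some realization every net point is served by some batch. Our dictionary consists of the kernels $g_\xi\otimes g_\xi/|\xi|^2$ for the vectors $\xi$ of that realization. Its size is $RN_0\le e^{(1+3\theta)I}\le N$, and we pad it with zeros.

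*Conclusion.* Let $\|f\|_{\mathcal H_0}\le1$. Since $\mu_{n+1}\le1/n\le t^4$, some net point $w$ has $\|f-g_w\|\le2t^2$. For a batch serving $w$, (6) yields

$$\|\Phi(\widehat S_w)-f\otimes f\|\le\frac t{\sqrt V}+5t^2=(1+o(1))\,\omega(I)\le\omega\big((1-\delta)\log N\big).$$

Here we used $\omega(I)\ge t^{3/2}$ and Lemma 1(b). The coefficients of $\Phi(\widehat S_w)$ are nonnegative, and their sum is

$$\operatorname{tr}\widehat S_w\le1+n/V+\sqrt n\,t^2\le t^{-5}=N^{o(1)}.$$

Averaging the coefficient vectors extends both bounds to $\mathcal K$. ∎

### A.5 Proof of Proposition 4

*Step 1: a uniform coordinate.* There is a continuous $\tau:X\to[0,1]$ that is uniformly distributed under $\rho_X$. To see this, take a dense sequence $(a_n)$ in $X$ and independent uniform variables $U_n$ on $[0,1]$. Put $\tau_0(x)=\sum_n2^{-n}U_n\,d(x,a_n)$. For fixed $x\neq x'$ we have $\tau_0(x)\ne\tau_0(x')$ almost surely. By Fubini's theorem, some realization of $\tau_0$ has an atomless law under $\rho_X$. Composing it with its distribution function gives $\tau$.

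*Step 2: the hyper-kernel.* Let $\kappa=\lceil2/\delta\rceil$. For each level $l\ge8$ put

$$n_l=2^{\kappa l},\qquad\eta_l=2^{-l/100},\qquad\chi_l=\min\{1,(2^{l/4}\tau-1)_+\}.$$

Note that $\int\chi_l\,d\rho_X\ge1/2$.

Split $(2^{-l-1},2^{-l})$ into $2n_l$ equal intervals. For each, take a continuous $[0,1]$-valued function that vanishes outside its interior and equals one on its middle half. Compose these functions with $\tau$ and call them $u_{l,a}$ and $v_{l,b}$, for $1\le a,b\le n_l$. Any two of these bumps, at any levels, have product zero. The bumps of level $l$ also have product zero with $\chi_l$.

Arrange $G_1,\dots,G_{n_l^2}$ in a square array $(G_{l,ab})$. Suppressing the indices $l,a,b$, define

$$
\begin{aligned}
H&=(\chi\otimes\chi)\cdot\big((1-\eta)G+\eta\big),\\
A&=(u+v)\otimes(u+v)+H,\\
F&=(u-v)\otimes(u-v)+2\chi\otimes\chi,\\
B&=A+F=2u\otimes u+2v\otimes v+H+2\chi\otimes\chi,
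\end{aligned}
$$

where the product in $H$ is pointwise. All four kernels are PD. Pointwise we have $|H|\le\chi\otimes\chi$, and hence

$$|A|\le1,\qquad|F|\le2,\qquad\chi\otimes\chi\le B\le3,\qquad A+B\ge0.\tag{7}$$

Set $\underline k=\sum_{l\ge8}\underline k^{(l)}$, where

$$\underline k^{(l)}(\underline x,\underline x')=n_l^{-3}\sum_{a,b}\big[A_{l,ab}(\underline x)A_{l,ab}(\underline x')+B_{l,ab}(\underline x)B_{l,ab}(\underline x')\big].$$

Since $|\underline k^{(l)}|\le10/n_l$, this is a continuous PD kernel on $\underline X$. The section at $\underline x$ of each bracket is

$$(A+B)(\underline x)\,A+B(\underline x)\,F,\tag{8}$$

whose coefficients are nonnegative by (7). So $\underline k$ is a hyper-kernel.

*Step 3: the sections contain the dictionary.* Suppose that $u_{l,a}(x)=v_{l,b}(x')=1$, and let $\underline x=(x,x')$. For $l'\le4l$, the function $\chi_{l'}$ vanishes at $x$ and at $x'$. Hence all kernels $A$ and $B$ of these levels vanish at $\underline x$, except that $A_{l,ab}(\underline x)=1$.

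So $g=n_l^3\,\underline k_{\underline x}$ satisfies

$$\|g-A_{l,ab}\|_\infty\le10\,n_l^3\sum_{l'>4l}n_{l'}^{-1}\le10/n_l .$$

Moreover, $|A_{l,ab}-G_{l,ab}|$ is at most $2$ everywhere, and at most $2\eta_l$ outside a set of measure $4\cdot2^{-l/4}$. Consequently

$$\|g-G_{l,ab}\|\le16\eta_l,\qquad\|g\|_\infty\le2,\qquad\|g\|^2_{\underline{\mathcal H}}=n_l^3\,g(\underline x)\le2n_l^3.\tag{9}$$

*Step 4: the sections have large means.* At level $l$ we have $\langle A,1\rangle\ge\eta_l/4$ and $\langle F,1\rangle\ge1/2$. By (7) and (8), $\|\underline k^{(l)}_{\underline x}\|_\infty\le4\eta_l^{-1}\langle\underline k^{(l)}_{\underline x},1\rangle$ for every $\underline x$.

Suppose that $\chi_L(x)=\chi_L(x')=1$ for some level $L$. Then $B_{L,ab}(\underline x)\ge1$ for all $a,b$, so $\langle\underline k_{\underline x},1\rangle\ge1/(2n_L)$. The levels above $L$ contribute at most $10/n_L$ in supremum norm. Therefore

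$$0<\|\underline k_{\underline x}\|_\infty\le24\,\eta_L^{-1}\langle\underline k_{\underline x},1\rangle.\tag{10}$$

*Step 5: three events.* Let $s_{ij}=\underline k_{(x_i,x_j)}/\|\underline k_{(x_i,x_j)}\|_\infty$, with $0/0=0$. Let $\widehat{\mathbb E}$ denote the average over the $m^2$ sample triples. For large $m$, each of the following events fails with probability at most $1/m$.

(i) *All $i,j$ satisfy $\langle s_{ij},1\rangle\ge m^{-0.08}/25$.* With probability at least $1-1/m$, all $\tau(x_i)\ge m^{-2}$. Then (10) applies with $L=\lceil8\log_2m\rceil+4$.

(ii) *Every bump of level $l$ equals one at some sample point, where $l$ is the first level with $n_l\ge m^{1-\delta/2}$.* Each of these $2n_l\le m$ bumps equals one on a set of measure at least $n_l^{-1-1/\kappa}/8\ge c'm^{-1+\delta^2/4}$. So the failure probability is at most $m\exp(-c'm^{\delta^2/4})$.

(iii) *All $s,s'$ among the functions $s_{ij}$, $1$ and $y$ satisfy*

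$$\Big|\widehat{\mathbb E}[ss']-\int ss'\,d\rho\Big|\le\Delta:=C'\sqrt{\frac{\log m}m}.$$

To see this, condition on the at most four inputs that define $s$ and $s'$. Discard the $O(m)$ triples that involve them or lie on the diagonal. The remaining average runs over ordered pairs from $m'\ge m-4$ indices. It is a convex combination, over permutations, of means of $\lfloor m'/2\rfloor$ independent variables in $[-1,1]$. As in Hoeffding (1963), Jensen's inequality for the exponential moment bounds the probability of a deviation $\epsilon$ by $2\exp(-\lfloor m'/2\rfloor\epsilon^2/2)$. A union bound over the $(m^2+2)^2$ choices gives (iii) for a large constant $C'$.

*Step 6: the error bound.* Assume all three events. If $k=\sum\gamma_{ij}s_{ij}$ with $\gamma_{ij}\ge0$, then (iii) gives

$$|\mathcal E_{\mathbf z}(k)-\mathcal E(k)|\le\Delta\Big(1+\sum\gamma_{ij}\Big)^2.\tag{11}$$

Write $k^+=k^+_{\mathbf z,\lambda}$ in this form. From $\mathcal E_{\mathbf z}(k^+)\le\mathcal E_{\mathbf z}(0)\le1$ we get $\widehat{\mathbb E}\,k^+\le2$. By (i) and (iii), $\widehat{\mathbb E}\,s_{ij}\ge2m^{-1/10}$ for large $m$. So the coefficients of $k^+$ sum to at most $m^{1/10}$, and for $k^+$ the right side of (11) is at most $m^{-1/4}$ when $m$ is large.

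Now let $\beta_i\ge0$ be given for $i\le m^{2-\delta}\le n_l^2$, and put $|\beta|=\sum_i\beta_i$. By (ii), each of these $G_i$ has a counterpart $g_i\in\mathcal C_m$ satisfying (9). The kernel $k'=\sum_i\beta_ig_i$ then satisfies

$$\Big\|k'-\sum_i\beta_iG_i\Big\|\le16\eta_l|\beta|,\qquad\lambda\|k'\|^2_{\underline{\mathcal H}}\le\frac{2|\beta|^2}m,$$

and its coefficients $\gamma_{ij}$ sum to at most $2|\beta|$. The minimality of $k^+$ and (11) give

$$\|k^+-k_\rho\|^2\le\|k'-k_\rho\|^2+m^{-1/4}+\Delta(1+2|\beta|)^2+\frac{2|\beta|^2}m .$$

Since $\eta_l\le m^{-1/(200\kappa)}$, taking square roots proves the proposition with $c=1/(200\kappa)$. ∎
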